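# The Exponential Cost of Finding Low-Rank Approximations by Sampling Alone

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Vempala find a rank $k$ approximation to a matrix $\mathbf A$, with additive error $\varepsilon\|\mathbf A\|_F^2$, in time polynomial in $k/\varepsilon$. They describe it by $k$ linear combinations of rows. Their algorithm samples entries in proportion to their squares, but it also looks up entries at positions of its choice. We determine the cost of finding such a description without lookups.

If entries can be sampled only within rows, then $\Omega(\sqrt n)$ samples are needed for a matrix with $n$ columns and a small constant $\varepsilon$. If they can be sampled within both rows and columns, then expected error $\varepsilon\|\mathbf A\|_F^2$ is attainable in time $(2k)^{O(1/\varepsilon)}$, whatever the size of $\mathbf A$. Our **main result** is that this is optimal. For small $\varepsilon$ and large enough $n$, any adaptive algorithm that attains this expected error with at most $n^{1/3}$ samples must use

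$$(2k)^{\Omega(1/\varepsilon)}$$

rows in its description. For $k=1$ the bound also holds when a small constant probability of failure is allowed. For hyperlink matrices with links followed in both directions, the cost is polynomial in $1/\varepsilon$ at rank one and $2^{\Theta(1/\varepsilon)}$ at rank two.

Categories and Subject Descriptors: F.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity; G.1.3 [**Mathematics of Computing**]: Numerical Linear Algebra

Additional Key Words and Phrases: Lower bounds, length-squared sampling, random walks

## 1. INTRODUCTION

A good low-rank approximation to a very large matrix can be described after seeing very little of it. Let $\mathbf D_k$ be the best rank $k$ approximation to $\mathbf A$. For a subspace of dimension at most $k$, with orthogonal projector $\Pi$, define

$$\mathrm{loss}=\frac{\|\mathbf A-\mathbf A\Pi\|_F^2-\|\mathbf A-\mathbf D_k\|_F^2}{\|\mathbf A\|_F^2}.$$

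A *description with $p$ rows* is a list of $p$ row indices together with the coefficients of $k$ linear combinations of these rows. It describes the span of the combinations. The algorithm of [Frieze et al. 2004] finds a description whose loss is at most $\varepsilon$ with probability $1-\delta$, in time polynomial in $k$, $1/\varepsilon$ and $\log(1/\delta)$. Taking $\delta=\varepsilon$ gives expected loss at most $2\varepsilon$.

That paper lists two assumptions, both about sampling. Its algorithm uses one more operation: having sampled some rows and columns, it reads the entries where they cross. This is harmless for a matrix stored in an array. However, being able to follow a random link from a page is not the same as being able to test whether one given page links to another. How much of the result survives if sampling is all we have?

We show that independence of the dimension survives, provided columns can be sampled as well as rows, but polynomial time does not. Assumptions R and C below allow sampling within rows and within columns. They are stated in Section 1.1, and neither allows lookups.

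**THEOREM 1.** *There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that the following holds for $k\ge1$, $\varepsilon\le\varepsilon_0$ and $n\ge(k/\varepsilon)^{10}$. Suppose an algorithm makes at most $n^{1/3}$ calls under Assumptions R and C and outputs a description with at most $p$ rows. If its expected loss is at most $\varepsilon$ on every $n\times n$ matrix with entries $\pm1$, then*

$$p\ge\min\{(2k)^{c/\varepsilon},\,n^{1/10}\}.$$

*For $k=1$, the same conclusion holds if on each such matrix the loss is at most $\varepsilon$ with probability at least $1-\delta_0$.*

**THEOREM 2.** *Under Assumptions R and C, for any nonzero real matrix, $k\ge1$ and $0<\varepsilon\le1/2$, a description with expected loss at most $\varepsilon$ can be found with $(2k)^{O(1/\varepsilon)}$ calls and arithmetic operations. If the matrix is nonnegative and $k=1$, then $\mathrm{poly}(1/\varepsilon)$ suffice.*

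So on large matrices the optimal running time is $(2k)^{\Theta(1/\varepsilon)}$. By contrast, a description with only $O(k/\varepsilon)$ rows is likely to exist inside a random sample [Frieze et al. 2004, Theorem 2]. The difficulty lies entirely in finding the coefficients.

Two simpler bounds complete the picture. The algorithm of Theorem 2 cannot check its own answer, and it cannot do without Assumption C.

**THEOREM 3.** *Each of the following requires $\Omega(\sqrt n)$ calls.*

*(a) Under Assumptions R and C, distinguishing with probability $2/3$ between $n\times n$ matrices of rank one and those with $\|\mathbf A-\mathbf D_1\|_F^2\ge0.99\|\mathbf A\|_F^2$.*

*(b) Under Assumption R alone, finding a description with expected loss at most $1/20$, for $k=1$ and $3\times n$ matrices.*

The idea behind Theorem 1 is as follows. On a large matrix the sampled entries form a forest, and we arrange that the signs on this forest say nothing about the singular values. The algorithm must therefore commit to a filter that favors the larger of two singular values without knowing where they lie. There are about $1/\varepsilon$ possible locations, and the filter has to gain a constant factor at each one. This forces degree $\Omega(1/\varepsilon)$, and each unit of degree costs a factor of about $\sqrt k$ in the number of rows.

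For $k>1$ the filter is matrix-valued, and a collapse in a few directions can cancel the gains in all the others. Lemma 4 is the tool that lets us add up the gains in spite of this.

We write $\mathbf A^{(i)}$ for a row, $\mathbf A_{(j)}$ for a column, $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator norm. Constants in $O(\cdot)$ are absolute.

### 1.1 Sampling assumptions

*Assumption R.* We can draw a row $i$ with probability $|\mathbf A^{(i)}|^2/\|\mathbf A\|_F^2$. For any nonzero row $i$ of our choice, we can draw $j$ with probability $\mathbf A_{ij}^2/|\mathbf A^{(i)}|^2$ and are told the value $\mathbf A_{ij}$. We can ask for $\|\mathbf A\|_F$ and for the length of any row.

*Assumption C.* The same holds for $\mathbf A^T$.

Each of these operations is one *call*, and draws use fresh randomness. Assumption R is the most favorable case of Assumptions 1 and 2 of [Frieze et al. 2004]. The lower bounds allow adaptive calls and unlimited computation. The upper bounds use exact real arithmetic.

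### 1.2 Application to web search

For a 0/1 hyperlink matrix, Assumption R lets us pick a random link, follow a random link out of a page, and read out-degrees. Assumption C adds links followed backwards and in-degrees. The method of [Kleinberg 1999] uses the leading singular vectors of this matrix, and it uses further singular vectors to separate the meanings of a query. The two tasks turn out to have very different costs.

**COROLLARY 1.** *With smaller $c$ and $\varepsilon_0$, Theorem 1 holds for rank $k+1$ approximation of $2n\times2n$ matrices with entries 0 and 1.*

Thus on large link matrices, expected loss $\varepsilon$ costs $\mathrm{poly}(1/\varepsilon)$ at rank one and $2^{\Theta(1/\varepsilon)}$ at rank two.

## 2. SINGULAR VALUES AND QUADRATIC FORMS

Let $\mathbf M=\mathbf A^T\mathbf A/\|\mathbf A\|_F^2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ summing to 1. Then

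$$\mathrm{loss}=\sum_{i\le k}\lambda_i-\mathrm{Tr}(\mathbf M\Pi).$$

The loss lies in $[0,1]$ and cannot increase when the subspace is enlarged.

If $\mathbf Y$ is positive definite and $\mathbf F$ has independent columns, then

$$\mathbf Y^{-1}\succeq\mathbf F(\mathbf F^T\mathbf Y\mathbf F)^{-1}\mathbf F^T,\tag{1}$$

because conjugating the right side by $\mathbf Y^{1/2}$ gives a projector.

For positive definite $k\times k$ matrices $\mathbf P,\mathbf Q$, let $\mu_1\ge\dots\ge\mu_k$ be the base 2 logarithms of the eigenvalues of $\mathbf P^{-1}\mathbf Q$. Define

$$\nu(\mathbf P,\mathbf Q)=\#\{i:\mu_i<1\},\qquad \gamma_m(\mathbf P,\mathbf Q)=\sum_i\min\{m,\max\{\mu_i,0\}\}.$$

So $\nu$ counts the directions that fail to double, and $\gamma_m$ is the total growth, clipped at $m$ in each direction. As quadratic forms, $\mathbf Q\le2\mathbf P$ on a subspace of dimension $\nu$, and $\mathbf Q\ge2\mathbf P$ on a subspace of codimension $\nu$.

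## 3. SAMPLING ALONE FORCES A LONG DESCRIPTION

Fix an algorithm as in Theorem 1, and assume $p\le n^{1/10}$. Since $\varepsilon_0$ is small, $n$ is large.

Write the output as the column space of $\mathbf A^T\mathbf C$, where $\mathbf C$ is $n\times k$. Adding at most $k$ rows to the description makes $\mathbf C$ have rank $k$ without increasing the loss. We may therefore assume that $\mathbf C^T\mathbf C=\mathbf I$ and that $\mathbf C$ has at most $p'=p+k$ nonzero rows.

### 3.1 The hard matrices

Let $d$ be the power of two in $[k,2k)$, and let

$$\frac1{4\sqrt d}\le\theta_2<\theta_1\le\frac1{2\sqrt d}.$$

We call rows and columns *vertices*. Each vertex $v$ gets two labels $\mathbf x_1(v),\mathbf x_2(v)\in\mathbb R^d$, all chosen independently.

- A row label is uniform among the vectors $\pm\sqrt d\,\mathbf e_a$.
- A column label is uniform among the columns of a $d\times d$ Hadamard matrix and their negatives.

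Every label has squared length $d$, a symmetric distribution and covariance $\mathbf I$. Given the labels, the entries $\mathbf A_{ij}\in\{\pm1\}$ are independent with mean

$$f(i,j)=\theta_1\,\mathbf x_1(i)\cdot\mathbf x_1(j)+\theta_2\,\mathbf x_2(i)\cdot\mathbf x_2(j).$$

This is legitimate because $|f|\le(\theta_1+\theta_2)\sqrt d\le1$.

All entries have the same magnitude, so sampled indices are uniform and lengths reveal nothing. Regard a revealed entry as a signed edge from the vertex named in the call, the *parent*, to the vertex returned, the *child*.

Modify the oracle so that the child is uniform among the vertices of its side that lie on no earlier edge. Over $T$ calls, the two oracles can be coupled to agree except with probability $T^2/n$. With the modified oracle the edges form a rooted forest, in which unseen vertices count as isolated roots. The *transcript* consists of the algorithm's coins, calls, answers and output under this oracle.

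**LEMMA 1.** *The distribution of the transcript does not depend on $\theta_1,\theta_2$. Given the transcript, the labels can be generated from the roots downwards. Roots have independent labels with the original distribution. A child joined to its parent by the sign $\sigma$ has labels with density $1+\sigma f$ relative to the original distribution.*

**Proof.** Given the labels, the probability of a transcript is $\prod_e(1+\sigma_ef(e))/2$ times a factor that depends on neither the labels nor $\theta_1,\theta_2$. Averaging $1+\sigma_ef(e)$ over the labels of the child gives 1. Averaging out the vertices from the leaves upwards proves the first assertion, and Bayes' rule gives the rest. □

Condition on the transcript, and order the vertices so that parents precede children. If $v$ is a child of $u$ with sign $\sigma$, then for $t=1,2$,

$$\mathbf E(\mathbf x_t(v)\mid\text{earlier labels})=\sigma\theta_t\mathbf x_t(u),\qquad \mathbf E(\mathbf x_t(v)\mathbf x_t(v)^T\mid\text{earlier labels})=\mathbf I.\tag{2}$$

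The second identity holds because $f$ is odd in the labels of $v$.

Let $\mathbf R(\theta)_{ii'}$ be $\theta^{\mathrm{dist}(i,i')}$ times the product of the signs on the path between rows $i$ and $i'$, or 0 if there is no path. Let $\mathbf X_t$ be the $n\times d$ matrix of row labels $\mathbf x_t(i)$, and put $\mathbf Z_t=\mathbf X_t^T\mathbf C$. Applying (2) below the lowest common ancestor of each pair of rows gives

$$\mathbf E(\mathbf Z_t^T\mathbf Z_t)=d\,\mathbf C^T\mathbf R(\theta_t)\mathbf C.\tag{3}$$

The filter mentioned in the introduction is

$$\mathbf N(\theta)=\mathbf I+\mathbf C^T\mathbf R(\theta)\mathbf C.$$

It is a matrix polynomial determined by the transcript. By (3), $\mathbf N(\theta)\succeq\mathbf I$ throughout our range of $\theta$.

### 3.2 Directions that fail to double cause loss

Put

$$\kappa=1-d(\theta_1^2+\theta_2^2)\ge\tfrac12,\qquad \mathbf Y_t=\theta_t^2\mathbf Z_t^T\mathbf Z_t,\qquad \mathbf Y=\mathbf Y_1+\mathbf Y_2+\kappa\mathbf I,$$

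and let

$$W=\mathrm{Tr}\big(\mathbf Y^{-1}(\mathbf Y_2+\kappa\mathbf I)\big)\in[0,k].$$

Informally, $W$ is the number of output dimensions spent outside the top singular subspace.

**LEMMA 2.** *Except with probability $\varepsilon$, the loss of the algorithm is at least $(\theta_1^2-\theta_2^2)W-\varepsilon$.*

**Proof.** Let $\mathbf K=\mathbf A\mathbf A^T/n$, $\mathbf X=[\mathbf X_1\ \mathbf X_2]$, $\Lambda=\mathrm{diag}(\theta_1^2\mathbf I,\theta_2^2\mathbf I)$ and $\eta=4\sqrt{\ln n/n}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

- every entry of $\mathbf K-\mathbf X\Lambda\mathbf X^T-\kappa\mathbf I$ has magnitude at most $\eta$, and
- $\|\mathbf X^T\mathbf X/n-\mathbf I\|\le2d^2\eta$.

Assume this, and that the two oracles agree. The total probability of failure is at most $1/n+n^{-1/3}\le\varepsilon$.

The nonzero eigenvalues of $\mathbf M$ are those of $\mathbf K/n$. Weyl's inequality therefore gives $\sum_{i\le k}\lambda_i\ge k\theta_1^2-O(k^2\eta)$.

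Entries of $\mathbf X\Lambda\mathbf X^T$ have magnitude at most 1, and rows of $\mathbf X\Lambda$ have squared length at most $1/d$. So every entry of $\mathbf K^2/n-\mathbf X\Lambda^2\mathbf X^T$ is $O(k\eta)$. Since $\mathbf C$ has orthonormal columns and at most $p'$ nonzero rows, we get, in operator norm,

$$\mathbf C^T\mathbf K\mathbf C=\mathbf Y+O(p'\eta),\qquad \mathbf C^T\mathbf K^2\mathbf C/n=\theta_1^2\mathbf Y_1+\theta_2^2\mathbf Y_2+O(p'k\eta).$$

Now $\mathbf Y\succeq\mathbf I/2$ and $\theta_1^2\mathbf Y_1+\theta_2^2\mathbf Y_2\preceq\mathbf Y$. Hence

$$\mathrm{Tr}(\mathbf M\Pi)=\mathrm{Tr}\big((\mathbf C^T\mathbf K\mathbf C)^{-1}\mathbf C^T\mathbf K^2\mathbf C/n\big)=\mathrm{Tr}\big(\mathbf Y^{-1}(\theta_1^2\mathbf Y_1+\theta_2^2\mathbf Y_2)\big)+O(p'k^2\eta).$$

The last trace is at most $k\theta_1^2-(\theta_1^2-\theta_2^2)W$. The errors total $O(\varepsilon n^{3/10}\eta)$, which is at most $\varepsilon$. □

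**LEMMA 3.** *There is an absolute constant $c_1\in(0,1)$ such that, for every transcript,*

$$\mathbf E(W\mid\text{transcript})\ge c_1\,\nu(\mathbf N(\theta_2),\mathbf N(\theta_1)).$$

**Proof.** All expectations are conditional on the transcript. Write $\nu$ for the count on the right, and suppose $\nu\ge1$. Choose a $k\times\nu$ matrix $\mathbf F$ with

$$\mathbf F^T\mathbf N(\theta_2)\mathbf F=\mathbf I,\qquad \mathbf F^T\mathbf N(\theta_1)\mathbf F\preceq2\mathbf I.$$

Put $\tilde{\mathbf Y}=\mathbf F^T\mathbf Y\mathbf F$ and $\mathbf Y'=\mathbf F^T(\mathbf Y_2+\kappa\mathbf I)\mathbf F$. By (1), $W\ge\mathrm{Tr}(\tilde{\mathbf Y}^{-1}\mathbf Y')$. By (3) and $d\theta_2^2\ge1/16$, we have $\mathbf E\,\mathrm{Tr}\,\mathbf Y'\ge\nu/16$. The Cauchy–Schwarz inequality and $\mathbf Y'\preceq\tilde{\mathbf Y}$ give

$$(\nu/16)^2\le\mathbf E\,\mathrm{Tr}(\tilde{\mathbf Y}^{-1}\mathbf Y')\cdot\mathbf E\,\mathrm{Tr}(\tilde{\mathbf Y}\mathbf Y')\le\mathbf E(W)\cdot\mathbf E\|\tilde{\mathbf Y}\|_F^2.$$

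It remains to show $\mathbf E\|\tilde{\mathbf Y}\|_F^2=O(\nu)$. Since $\mathbf F^T\mathbf F\preceq\mathbf I$ and $d\theta_t^2\le1$, it suffices to prove that $\mathbf S=\mathbf Z_t\mathbf F$ satisfies $\mathbf E\|\mathbf S^T\mathbf S\|_F^2=O(d^2\nu)$ for $t=1,2$.

Let $\xi_v$ be $\mathbf x_t(v)$ minus its conditional mean given the earlier labels. By (2), these martingale differences have conditional covariance at most $\mathbf I$ and satisfy

$$|\xi_v|^2\le4d,\qquad \tfrac34d\le\mathbf E|\xi_v|^2\le d.$$

Unwinding (2) gives $\mathbf S=\sum_v\xi_v\mathbf b_v^T$ with deterministic vectors $\mathbf b_v\in\mathbb R^\nu$. By (3), $\mathbf E(\mathbf S^T\mathbf S)\preceq2d\mathbf I$. Hence $\sum_v\mathbf b_v\mathbf b_v^T\preceq3\mathbf I$ and $\sum_v|\mathbf b_v|^2\le3\nu$.

Let $\mathbf S'$ be the partial sum before $v$, and write $\xi=\xi_v$, $\mathbf b=\mathbf b_v$. Adding $\xi\mathbf b^T$ increases $\|\mathbf S'^T\mathbf S'\|_F^2$ by a term linear in $\xi$, which has mean zero, plus at most

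$$2|\mathbf S'\mathbf b|^2|\xi|^2+8|\mathbf S'^T\xi|^2|\mathbf b|^2+2|\xi|^4|\mathbf b|^4.$$

We have $\mathbf E|\mathbf S'\mathbf b|^2\le3d|\mathbf b|^2$, $\ \mathbf E|\mathbf S'^T\xi|^2\le\mathbf E\|\mathbf S'\|_F^2\le3d\nu$, and $|\mathbf b|^2\le3$. Since $\nu\le d$, the expected increase is $O(d^2|\mathbf b|^2)$. Summing over $v$ finishes the proof. □

### 3.3 Adding up the gains

**LEMMA 4.** *For positive definite $\mathbf P,\mathbf Q,\mathbf S$ and $m>0$,*

$$\gamma_{2m}(\mathbf P,\mathbf S)\ge\gamma_m(\mathbf P,\mathbf Q)+\gamma_m(\mathbf Q,\mathbf S)-2m\big(\nu(\mathbf P,\mathbf Q)+\nu(\mathbf Q,\mathbf S)\big).$$

**Proof.** Change coordinates so that $\mathbf Q=\mathbf I$. Obtain $\mathbf P'$ by clipping the eigenvalues of $\mathbf P$ to $[2^{-m},1]$, and $\mathbf S'$ by clipping those of $\mathbf S$ to $[1,2^m]$. Then every $\mu_i(\mathbf P',\mathbf S')$ lies in $[0,2m]$. Taking determinants shows that these numbers sum to $\gamma_m(\mathbf P,\mathbf Q)+\gamma_m(\mathbf Q,\mathbf S)$.

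Let $r=\nu(\mathbf P,\mathbf Q)+\nu(\mathbf Q,\mathbf S)$. On a subspace of codimension at most $r$, both $\mathbf P\le\mathbf P'$ and $\mathbf S\ge\mathbf S'$ hold as forms. By the Courant–Fischer theorem, $\mu_i(\mathbf P,\mathbf S)\ge\mu_{i+r}(\mathbf P',\mathbf S')$ for $i\le k-r$. The $r$ omitted terms total at most $2mr$. □

**Proof of Theorem 1, expected loss.** Let $L$ be the largest power of two with $L\le c_1/(960\varepsilon)$. For $0\le a\le2L$, put

$$t_a=\frac{1+a/(2L)}{4\sqrt d},\qquad \mathbf N_a=\mathbf N(t_a).$$

By Lemma 1, all the $\mathbf N_a$ are functions of a single random transcript, whose distribution is the same for every hard instance.

For $a<b$, take $\theta_2=t_a$ and $\theta_1=t_b$. Then $\theta_1^2-\theta_2^2\ge(b-a)/(32Lk)$. Since $(\theta_1^2-\theta_2^2)W\le1$, Lemma 2 gives $(\theta_1^2-\theta_2^2)\mathbf E(W)\le3\varepsilon$. Lemma 3 then yields

$$\mathbf E\,\nu(\mathbf N_a,\mathbf N_b)\le\frac{k}{10(b-a)}.\tag{4}$$

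We first show that the filter grows substantially between $L$ and $2L$. For a single step, $\gamma_1(\mathbf N_a,\mathbf N_{a+1})\ge k-\nu(\mathbf N_a,\mathbf N_{a+1})$, which has expectation at least $9k/10$.

Merge the $L$ steps in a binary tree using Lemma 4. At the level where intervals have length $m$, there are $L/m$ of them. By (4), each costs at most $2m\cdot k/(10m)=k/5$ in expectation. So

$$\mathbf E\,\gamma_L(\mathbf N_L,\mathbf N_{2L})\ge\frac{9Lk}{10}-\sum_{m=1,2,4,\dots}\frac{Lk}{5m}\ge\frac{Lk}2.\tag{5}$$

Next we show that a short description cannot grow this much. Let $D$ be the least positive integer with $(4k)^{D/2}\ge p'$. We claim that $D\ge L/18$, and we may assume $D\le L/4$.

In our range, $\theta\le(4k)^{-1/2}$. The terms of $\mathbf N(\theta)$ of degree above $D$ therefore have total operator norm at most $p'\theta^{D+1}\le1$. Hence, for each vector $\mathbf y$, there is a polynomial $\pi$ of degree at most $D$ with

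$$|\mathbf y^T\mathbf N_a\mathbf y-\pi(a)|\le|\mathbf y|^2\le\mathbf y^T\mathbf N_a\mathbf y\qquad(0\le a\le2L).$$

Let $h=\lfloor L/(2D)\rfloor\ge L/(4D)$, and interpolate $\pi$ at the nodes $0,h,\dots,Dh$, all of which are at most $L/2$. The Lagrange coefficients at $2L$ have absolute values summing to at most

$$\sum_{i=0}^D\frac{(2L/h)^D}{i!\,(D-i)!}\le\frac{(16D)^D}{D!}\le(16e)^D.$$

Therefore

$$\mathbf y^T\mathbf N_{2L}\mathbf y\le3(16e)^D\max_i\mathbf y^T\mathbf N_{ih}\mathbf y\le2^{8D}\max_i\mathbf y^T\mathbf N_{ih}\mathbf y.$$

Put $r=\sum_{i=0}^D\nu(\mathbf N_{ih},\mathbf N_L)$. On a subspace of codimension at most $r$, the maximum is at most $\mathbf y^T\mathbf N_L\mathbf y$. So at most $r$ of the numbers $\mu_i(\mathbf N_L,\mathbf N_{2L})$ exceed $8D$. By (4), $\mathbf E(r)\le(D+1)k/(5L)$, and thus

$$\mathbf E\,\gamma_L(\mathbf N_L,\mathbf N_{2L})\le8Dk+L\,\mathbf E(r)\le9Dk.$$

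Comparison with (5) proves the claim. By the minimality of $D$, we have $p+k>(4k)^{(L/18-1)/2}$. For small enough $\varepsilon_0$ and $c$, this implies $p\ge(2k)^{c/\varepsilon}$. □

**Proof of Theorem 1, constant failure probability.** Here $k=d=1$, so $\mathbf N$ is a scalar polynomial $N$. Take $\delta_0=c_1/8$, assume $\varepsilon\le c_1/8$, and put $h=12\varepsilon/c_1$.

For $\theta\in[1/4,1/2-h]$, use the instance $\theta_2=\theta$, $\theta_1=\theta+h$. Suppose a transcript has $N(\theta+h)<2N(\theta)$. Then Lemma 3 and $W\le1$ show that $W\ge c_1/2$ with conditional probability at least $c_1/2$. In that event, $(\theta_1^2-\theta_2^2)W\ge3\varepsilon$. By Lemma 2,

$$\mathbf{Pr}\big(N(\theta+h)<2N(\theta)\big)\le\frac{2(\delta_0+\varepsilon)}{c_1}\le\frac12.$$

So some transcript has $N(\theta+h)\ge2N(\theta)$ on a set of $\theta$ of measure at least $1/10$.

For this transcript, $N(0)=2$ and $|N|\le p'+1$ on the complex unit disc. Put $B=\ln(2p')$. By Jensen's inequality and Landau's lemma [Montgomery and Vaughan 2007, Lemmas 6.1 and 6.3], $N$ has $O(B)$ zeros $\zeta$ with $|\zeta|\le3/4$, and

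$$\frac{N'(\theta)}{N(\theta)}=\sum_\zeta\frac1{\theta-\zeta}+O(B)\qquad(|\theta|\le1/2).$$

Discard the $\theta$ that lie within $2h$ of such a zero, a set of measure $O(hB)$. For the others,

$$\ln\frac{N(\theta+h)}{N(\theta)}=h\,\mathrm{Re}\sum_\zeta\frac1{\theta-\zeta}+O\Big(\sum_\zeta\frac{h^2}{|\theta-\zeta|^2}\Big)+O(hB).$$

The first term is the Hilbert transform of a measure of mass $O(hB)$, namely a sum of Poisson kernels and point masses. By Kolmogorov's weak type inequality, it exceeds $1/5$ only on a set of measure $O(hB)$. The second term has integral $O(hB)$ over the remaining $\theta$, so the same is true of it.

Since $3/5<\ln2$, doubling on a set of measure $1/10$ forces $hB=\Omega(1)$. That is, $p=2^{\Omega(1/\varepsilon)}$. □

### 3.4 Link matrices and the birthday bounds

**Proof of Corollary 1.** Given a $\pm1$ matrix $\mathbf A$, form a 0/1 matrix $\hat{\mathbf A}$ whose rows and columns are indexed by $[n]\times\{\pm1\}$. Put a link from $(i,s)$ to $(j,s')$ exactly when $ss'=\mathbf A_{ij}$. Each call to $\hat{\mathbf A}$ is simulated by one call to $\mathbf A$.

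With $\mathbf u=(1,-1)^T$ and $\mathbf J$ the all-ones matrix,

$$\hat{\mathbf A}=\tfrac12(\mathbf J+\mathbf A\otimes\mathbf u\mathbf u^T).$$

Its nonzero singular values are those of $\mathbf A$ together with $n$, which is the largest. Also $\|\hat{\mathbf A}\|_F^2=2\|\mathbf A\|_F^2$.

Given $k+1$ coefficient vectors for $\hat{\mathbf A}$, choose a subspace of their span that has codimension at most one, has dimension at most $k$, and consists of vectors whose coordinates sum to zero. This lowers $\|\hat{\mathbf A}\Pi\|_F^2$ by at most $n^2$. The corresponding row combinations have the form $\frac12(\mathbf A^T\mathbf c)\otimes\mathbf u$, where $c_i=\hat c_{(i,1)}-\hat c_{(i,-1)}$. They give a rank $k$ description for $\mathbf A$ with no more rows and at most twice the loss. □

**Proof of Theorem 3.** (a) Compare $\mathbf u\mathbf v^T$, for independent uniform sign vectors $\mathbf u,\mathbf v$, with a matrix of independent uniform signs. The latter has $\lambda_1=O(1/n)$ with high probability. Under the modified oracle, both give independent uniform signs on a forest. So $T$ calls distinguish them with advantage at most $2T^2/n$.

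(b) Choose $z\in\{1,2,3\}$ uniformly. Let row $z$ be $\mathbf v$, and let the other two rows $x,y$ be $\mathbf u$. Except with probability $T^2/n$, no column is returned twice, and the run agrees with one that is independent of $z$.

With probability $1-o(1)$, we have $\mathbf u\cdot\mathbf v=o(n)$. A nonzero row combination with coefficients $\mathbf c$ then has loss

$$\frac{c_z^2}{3\big((c_x+c_y)^2+c_z^2\big)}-o(1)\ge\frac{c_z^2}{6|\mathbf c|^2}-o(1).$$

The zero combination has loss at least $2/3$. So the expected loss is at least $1/18-T^2/n-o(1)$. □

## 4. SAMPLING ALGORITHM

We now prove Theorem 2. Scale $\mathbf A$ so that $\|\mathbf A\|_F=1$. Put $P_i=|\mathbf A^{(i)}|^2$ and $P'_j=|\mathbf A_{(j)}|^2$. Let $\mathbf a_i$ be row $i$, normalized and written as a column vector. Then $\mathbf M=\sum_iP_i\mathbf a_i\mathbf a_i^T$.

A *move* from row $i$ samples a column $j$ within row $i$, and then a row $i'$ within column $j$. Its *weight* is

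$$\omega=\frac{P'_j\sqrt{P_iP_{i'}}}{\mathbf A_{ij}\mathbf A_{i'j}}.$$

The move has probability $\mathbf A_{ij}^2\mathbf A_{i'j}^2/(P_iP'_j)$, so

$$\mathbf E(\omega\,\mathbf a_{i'})=\mathbf M\mathbf a_i,\qquad \mathbf E(\omega^2)\le\sum_{j,i'}P'_jP_{i'}=1.\tag{6}$$

Random walks therefore let us apply polynomials in $\mathbf M$ without computing any inner products. We cannot locate the eigenvalues, so one polynomial must serve for all spectra.

> **Algorithm**
>
> Input: $k\ge1$ and $0<\varepsilon\le1/2$. Put $q=\lceil1/\varepsilon\rceil$ and $J=\lceil\log_2(1/\varepsilon)\rceil$, and let
> $$g(\lambda)=\sum_\ell g_\ell\lambda^\ell=\lambda\prod_{j=0}^J(1+2^jk\lambda)^{\lceil q2^{-5j/6}\rceil},\qquad s=\lceil16\,g(1)^4(k/\varepsilon)^{16}\rceil.$$
>
> (1) (**Start**) Draw rows $i_1,\dots,i_s$ independently with probabilities $P_i$.
>
> (2) (**Walk**) From each $i_t$, run $s$ independent walks of $\deg g$ moves. For each walk form $\sum_\ell g_\ell\,\omega_\ell\,\mathbf a_{i(\ell)}$, where $i(\ell)$ is the row reached after $\ell$ moves and $\omega_\ell$ is the product of their weights. Let $\mathbf y_t$ be the average over the $s$ walks.
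>
> (3) (**Mix**) Draw independent standard Gaussian vectors $\mathbf z_1,\dots,\mathbf z_s\in\mathbb R^k$. Output the columns of $\mathbf V=s^{-1/2}\sum_t\mathbf y_t\mathbf z_t^T$.

All vectors are kept as lists of coefficients on rows. Since $1+2^jk\le(2k)^{j+1}$, we have

$$\ln g(1)=O(q+J^2)\ln(2k)=O(\varepsilon^{-1}\ln2k).$$

Also $\deg g=O(1/\varepsilon)$. The total cost is therefore $(2k)^{O(1/\varepsilon)}$.

## 5. ANALYSIS

Let $r$ be the number of $i\le k$ with $\lambda_i\ge\varepsilon/k$. If $r=0$, every output has loss at most $\varepsilon$, so assume $r\ge1$. It suffices to analyze the first $r$ output columns, and $\mathbf V$ now denotes these. We compare them with

$$\mathbf V^*=g(\mathbf M)\mathbf M^{1/2}\mathbf G,$$

where $\mathbf G$ is an $n\times r$ standard Gaussian matrix. The following estimate is proved in Section 5.1.

*Claim 1.* If $\mathbf H$ is a $j\times j$ standard Gaussian matrix and $u>0$, then

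$$\mathbf E\,\mathrm{Tr}\big(u^2(\mathbf H^T\mathbf H+u^2\mathbf I)^{-1}\big)\le\min\{2ju,\ 4j(u^2/j)^{1/6}\}.$$

**LEMMA 5.** *The column space of $\mathbf V^*$ has expected loss at most $74\varepsilon$.*

**Proof.** Work in an eigenbasis of $\mathbf M$. Let $\mathbf h_i^T$ be the rows of $\mathbf G$, and put $w_i=\lambda_ig(\lambda_i)^2$. For a set $I$, write $\mathbf B_I=\sum_{i\in I}w_i\mathbf h_i\mathbf h_i^T$, and let $\mathbf B$ be the sum over all $i$. The projector $\Pi^*$ onto the column space satisfies $\sum_{i\in I}\Pi^*_{ii}=\mathrm{Tr}(\mathbf B_I\mathbf B^{-1})$.

For a threshold $\tau$, put

$$I=\{i:\lambda_i>\tau\},\qquad j=\min\{r,|I|\},\qquad \Delta(\tau)=j-\mathrm{Tr}(\mathbf B_I\mathbf B^{-1}).$$

Then

$$\sum_{i\le r}\lambda_i-\mathrm{Tr}(\mathbf M\Pi^*)=\int_0^1\Delta(\tau)\,d\tau.$$

The eigenvalues $\lambda_{r+1},\dots,\lambda_k$ total at most $\varepsilon$. The range $\tau\le\varepsilon/k$ contributes at most $\varepsilon$. Fix $\tau>\varepsilon/k$ with $j\ge1$, and let $E=\{i>r:\lambda_i\le\tau\}$.

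Let $\mathbf F$ be an $r\times j$ matrix whose columns are an orthonormal basis for the complement of $\mathbf h_{j+1},\dots,\mathbf h_r$. Use primes for compression by $\mathbf F$. We claim that

$$\Delta(\tau)\le\mathrm{Tr}\big(\mathbf B'_E(\mathbf B'_{[j]}+\mathbf B'_E)^{-1}\big).$$

If $j=r$, this holds because $\Delta(\tau)=\mathrm{Tr}(\mathbf B_E\mathbf B^{-1})$ and $\mathbf B\succeq\mathbf B_{[j]}+\mathbf B_E$. If $j<r$, then $I=[j]$, and it follows from (1).

Now $\mathbf B'_{[j]}\succeq w_j\mathbf H^T\mathbf H$ for a $j\times j$ standard Gaussian matrix $\mathbf H$ independent of $\mathbf B'_E$. Also $\mathbf E(\mathbf B'_E)=\beta\mathbf I$, where $\beta=\sum_{i\in E}w_i$. For positive definite $\mathbf K$, the map $\mathbf X\mapsto\mathrm{Tr}(\mathbf X(\mathbf K+\mathbf X)^{-1})$ is concave on positive semidefinite matrices. So Jensen's inequality and Claim 1 give

$$\mathbf E\,\Delta(\tau)\le4j^{5/6}(\beta/w_j)^{1/6}.$$

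Here $\beta\le g(\min\{\tau,\lambda_r\})^2$, $\ w_j\ge\tau\,g(\max\{\tau,\lambda_r\})^2$ and $j\le\min\{k,1/\tau\}$. With $\psi(\tau)=\min\{k,1/\tau\}^{5/6}\tau^{-1/6}$, we obtain

$$\mathbf E\,\Delta(\tau)\le4\psi(\tau)\exp\big(-\tfrac13|\ln g(\tau)-\ln g(\lambda_r)|\big).\tag{7}$$

The polynomial was chosen so that $(\ln g)'\ge q\psi/3$ on $[\varepsilon/k,1]$. There are two cases.

- If $k\tau\ge1$, the factor with index 0 contributes at least $q/(2\tau)=q\psi(\tau)/2$.
- If $2^{-l}\le k\tau<2^{1-l}$ with $1\le l\le J$, the factor with index $l$ contributes at least $qk2^{l/6}/3\ge q\psi(\tau)/3$.

Substituting $x=\ln g(\tau)-\ln g(\lambda_r)$, the integral of (7) is at most

$$\frac{12}q\int_{-\infty}^\infty e^{-|x|/3}\,dx=\frac{72}q\le72\varepsilon.\qquad\square$$

**Proof of Theorem 2, general matrices.** The coefficients of $g$ are nonnegative. So (6), applied along a walk, gives

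$$\mathbf E|\mathbf y_t-g(\mathbf M)\mathbf a_{i_t}|^2\le g(1)^2/s.$$

Let $\hat{\mathbf M}=s^{-1}\sum_t\mathbf a_{i_t}\mathbf a_{i_t}^T$. As in [Frieze et al. 2004, Lemma 2], $\mathbf E\|\hat{\mathbf M}-\mathbf M\|_F^2\le1/s$.

Given the starting rows, the columns of $s^{-1/2}\sum_t\mathbf a_{i_t}\mathbf z_t^T$ are independent Gaussians with covariance $\hat{\mathbf M}$. We may therefore write the first $r$ of them as $\hat{\mathbf M}^{1/2}\mathbf G$, with $\mathbf G$ independent of $\hat{\mathbf M}$.

We have $\|g(\mathbf M)\|_F\le\mathrm{Tr}\,g(\mathbf M)\le g(1)$. Also $\|\hat{\mathbf M}^{1/2}-\mathbf M^{1/2}\|^2\le\|\hat{\mathbf M}-\mathbf M\|$ by [Bhatia 1997, Theorem X.1.1]. Hence

$$\mathbf E\|\mathbf V-\mathbf V^*\|_F^2\le\frac{2kg(1)^2}s+\frac{2kg(1)^2}{\sqrt s}\le\varepsilon^3(\varepsilon/k)^5.$$

So $\|\mathbf V-\mathbf V^*\|\le\varepsilon(\varepsilon/k)^{5/2}$, except with probability $\varepsilon$.

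Apply Claim 1 with $u=\varepsilon/k$ to the top $r\times r$ block of $\mathbf G$. Except with probability $4\varepsilon$, its singular values are all at least $\varepsilon/k$. Since $w_r\ge(\varepsilon/k)^3$, the singular values of $\mathbf V^*$ are then at least $(\varepsilon/k)^{5/2}$.

On both events, $\mathbf V$ has rank $r$, and its projector $\Pi$ satisfies $\|\Pi-\Pi^*\|=\|(\mathbf I-\Pi)\Pi^*\|\le\varepsilon$. Together with Lemma 5, this bounds the expected loss by $80\varepsilon$. Running the algorithm with $\varepsilon/80$ proves the assertion. □

### 5.1 Proof of Claim 1

Let $Q$ be the expectation in the claim. By the Schur complement formula, each diagonal entry of $u^2(\mathbf H^T\mathbf H+u^2\mathbf I)^{-1}$ is at most $u^2/(u^2+x^2)$. Here $x$ is the distance from the corresponding column to the span of the others, which is distributed as the absolute value of a standard Gaussian. So $Q\le\sqrt{\pi/2}\,ju\le2ju$.

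Next delete $v=\lfloor u\sqrt j\rfloor+2$ columns, leaving $\mathbf H'$. Interlacing and the inverse Wishart mean $\mathbf E\,\mathrm{Tr}(\mathbf H'^T\mathbf H')^{-1}=(j-v)/(v-1)$ give

$$Q\le v+\frac{u^2j}{v-1}\le2u\sqrt j+2.$$

This bound is trivial if $v\ge j$.

Put $t=u/\sqrt j$. If $t\le1$, the two bounds give $Q\le2jt+2\min\{1,j^{3/2}t\}\le4jt^{1/3}$. If $t>1$, use $Q\le j$. □

### 5.2 Nonnegative matrices

For nonnegative matrices the weights never cancel, so the walks can be resampled after every move.

**Proof of Theorem 2, nonnegative case.** Write $\lambda=\lambda_1$. We may assume $\lambda\ge\varepsilon$, since otherwise any output will do. Set

$$q=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad \zeta=\frac{\varepsilon^4}{5q},\qquad s=\Big\lceil\frac{2q+1}{\varepsilon\zeta^2}\Big\rceil.$$

Maintain a nonnegative combination $\mathbf y_t=\sum_ic_i\mathbf a_i$, of mass $m_t=\sum_ic_i$. Let $\mathbf y_0$ be the average of $s$ vectors $\mathbf a_i$ drawn with probabilities $P_i$. To form $\mathbf y_{t+1}$, repeat the following $s$ times: draw $i$ with probability $c_i/m_t$, make one move, and add $(m_t\omega/s)\mathbf a_{i'}$. Output $\mathbf y_q$.

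Given the past, $\mathbf y_{t+1}$ has mean $\mathbf M\mathbf y_t$, and $m_{t+1}$ has mean

$$\sum_i\sqrt{P_i}\,\mathbf A^{(i)}\mathbf y_t\le|\mathbf A\mathbf y_t|\le|\mathbf y_t|.$$

By (6), both have mean squared deviation at most $m_t^2/s$. Let $\bar{\mathbf y}=\sum_iP_i\mathbf a_i$. By Chebyshev's inequality, except with probability $\varepsilon$, all these deviations are at most $\zeta m_t$ and $|\mathbf y_0-\bar{\mathbf y}|\le\zeta$. Induction on $t\le q$ then gives

$$m_t\le4\lambda^{t-1},\qquad |\mathbf y_t-\mathbf M^t\bar{\mathbf y}|\le(4t+1)\zeta\varepsilon^{-2}\lambda^t\le\varepsilon^2\lambda^t.$$

Let $\mathbf v\ge0$ be a unit top eigenvector of $\mathbf M$. Since $0\le\mathbf a_i\cdot\mathbf v\le1$, we have $\bar{\mathbf y}\cdot\mathbf v\ge\sum_iP_i(\mathbf a_i\cdot\mathbf v)^2=\lambda$. So $|\mathbf M^q\bar{\mathbf y}|\ge\varepsilon\lambda^q$, and $\mathbf y_q$ approximates $\mathbf M^q\bar{\mathbf y}$ with relative error at most $\varepsilon$.

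Splitting the spectrum at $\lambda-\varepsilon$ shows that $\mathbf M^q\bar{\mathbf y}$ has loss at most $\varepsilon+(1-\varepsilon)^{2q}\varepsilon^{-2}\le2\varepsilon$. The expected loss of $\mathbf y_q$ is therefore $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. □

## 6. RELATED WORK

Later work built on [Frieze et al. 2004] makes lookups an explicit part of the model, under the name sample and query access [Tang 2019; Chia et al. 2020]. With lookups, the polynomial costs of low-rank approximation and eigenvalue estimation have been greatly reduced [Chepurko et al. 2022; Swartworth and Woodruff 2025; Menand et al. 2026]. The lower bounds of [Bar-Yossef 2003], [Mande and Shao 2025] and [Chakrabarti et al. 2026], for these and related problems, allow lookups and are polynomial in the relevant parameters. We know of no earlier dimension-independent algorithm for general matrices without lookups, and no earlier lower bound for this problem that is exponential in $1/\varepsilon$.

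The closest results in form concern the eigenvalue distribution of a graph's normalized adjacency matrix. [Cohen-Steiner et al. 2018] approximate it with $2^{O(1/\varepsilon)}$ random walk steps, and [Jin et al. 2023] prove a matching lower bound for non-adaptive walks on weighted graphs. In those works, walks return to their starting points and so reveal moments of the spectrum. In our hard instances they do not return, and the task is to find singular vectors while learning nothing about the singular values.

Several of our ingredients are borrowed. The argument that $o(\sqrt n)$ neighbor queries see only a forest appears in [Goldreich and Ron 2002], and Theorem 3 is a direct use of it. The labels in Lemma 1 form a broadcast process on a tree [Evans et al. 2000]. Estimating matrix powers by weighted walks is due to von Neumann and Ulam [Forsythe and Leibler 1950]. Resampling the walks is a standard device, as in [Aldous and Vazirani 1994].

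The matrix $\mathbf V^*$ is a form of randomized subspace iteration, and the inverse Wishart estimate in Claim 1 is used as in [Halko et al. 2011]. The usual gap-free analysis of subspace iteration [Musco and Musco 2015] has an extra logarithmic factor in the degree. Lemma 5 avoids that factor, which is necessary to match Theorem 1.

For $k>1$, Theorem 1 concerns expected loss, and hence also algorithms that fail with probability at most $\varepsilon$. We have not determined the optimal cost for general $k$ when a constant probability of failure is allowed.
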